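\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{Square-root regret for rank-based evolution strategies\\ under noise without moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

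\begin{abstract}
We consider the minimization of a convex function on a convex body in $\RR^d$ when only the order of noisy function values is used. We prove that the rank-$\mu$ update of CMA-ES and the exponential natural evolution strategy, run with strictly decreasing weights, suitable constant learning rates and a fixed population, have regret $\widetilde{O}(d^{3/2}\sqrt{n})$ after $n$ samples. The objective need not be smooth or strongly convex, the additive noise may be asymmetric and have no moments, and the exponent of $n$ is optimal. With a population of two, the same theorem gives square-root regret for continuous dueling bandits with a general convex cost and an unknown link function.
\end{abstract}

\tableofcontents

\section{Introduction}

Many learning systems are tuned by trying a few candidates and keeping track only of which ones did better. Sometimes nothing else is available, as when a person compares two outputs. Sometimes it is a choice: evolution strategies such as CMA-ES \cite{hansen2003} and xNES \cite{glasmachers2010} replace observed values by ranks, so that no outlier can dominate an update. In either case the order is usually noisy. As the search distribution contracts around a minimizer, the differences between candidates fall far below the noise level, and each ranking becomes nearly uniformly random. Whether the standard updates keep making progress in this regime, and at what statistical cost, is a basic question about these methods.

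For learners that use the numerical values, regret of order $d^{3/2}\sqrt{n}$ is attainable for convex objectives under sub-Gaussian noise \cite{lattimore2023,fokkema2024}. Much less is known about ranks. Analyses of noisy evolution strategies treat special objectives such as the sphere, or repeat each evaluation until the ranking is reliable. For pairwise comparisons with an unknown link, the bound of Yue and Joachims \cite{yue2009} grows as $n^{3/4}$, and the square-root bound of Kumagai \cite{kumagai2017} needs a smooth and strongly convex objective. The difficulty is that ranks distort the objective by an unknown monotone map, which destroys convexity and changes with the search distribution.

In this paper we show that the usual rank-based updates of a Gaussian mean and covariance need no separate mechanism for handling noise. We write the expected update as a mixture over sublevel sets, which remain convex under any monotone distortion (section \ref{sec:prelim}). We then prove a high-probability regret bound of $\widetilde{O}(d^{3/2}\sqrt{n})$ that holds for every continuous convex objective and every atomless noise law, and also for dueling feedback (section \ref{sec:regret}). Finally, we extract a single point whose error is $\widetilde{O}(\nu d^{3/2}/\sqrt{n})$, where $\nu$ is the median distance between two noise draws (section \ref{sec:output}).

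\section{Related work}

\paragraph{Evolution strategies without noise}
The updates studied here are natural gradient steps on the Gaussian family \cite{ollivier2017}. Linear convergence is known for elitist strategies with a covariance of bounded condition number, on a class that includes smooth strongly convex functions \cite{akimoto2022}, and for CMA-ES on ellipsoidal functions \cite{gissler2024}. Recent work treats full-covariance updates on quadratics \cite{kimura2026}, isotropic rank-based methods on smooth functions \cite{ye2025}, and smooth functions with a constrained covariance \cite{perspective2027}. None of these results covers nonsmooth convex objectives with independent evaluation noise.

\paragraph{Evolution strategies with noise}
Progress rates and convergence have been analyzed on noisy spheres \cite{arnold2006,jebalia2011}. The usual remedy for noise is re-evaluation \cite{hansen2009}, which gives polynomial rates when the noise-free strategy is assumed to converge linearly \cite{astete2013}. Astete-Morales, Cauwet and Teytaud \cite{astete2015} show that a broad class of strategies cannot have error decaying faster than $n^{-1/2}$ under additive noise. We obtain this rate, up to logarithms, on general convex functions, and no point is evaluated twice during the search.

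\paragraph{Convex and dueling bandits}
Square-root regret with polynomial dependence on $d$ for stochastic convex bandits is due to Agarwal et al.\ \cite{agarwal2013}. Technically closest to our work are the second-order methods of Lattimore and Gy\"orgy \cite{lattimore2023} and Fokkema et al.\ \cite{fokkema2024}. They sample from an adaptive Gaussian and show that the minimizer stays close in Mahalanobis distance, and we follow this plan. Their estimators are linear in the observed values and come from a convex surrogate loss, a construction that is unavailable with ranks. For dueling bandits, a linear link can be reduced to value feedback \cite{ailon2014}. Nonlinear links are treated in \cite{yue2009,kumagai2017}, and the query complexity of smooth objectives under sign feedback in \cite{saha2021}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $B(x,r)$ for a closed ball. The standard Gaussian measure on $\RR^d$ is $\gamma$, and $Z\sim\gamma$. The domain $\XX\subset\RR^d$ is a known compact convex set with $B(x_0,r_0)\subset\XX\subset B(m_0,R)$ and $r_0>0$. The unknown objective $f:\XX\to\RR$ is convex and continuous, with minimizer $x^\ast$. Its gap $\Delta(x)=f(x)-f(x^\ast)$ is bounded by some $V>0$.

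A \emph{link} is a continuous, odd, non-decreasing function $\varphi:\RR\to[-1,1]$ such that
\begin{equation}\label{eq:link}
\varphi(t+s)-\varphi(t)\le 4\varphi(s)\qquad\text{for all } t\in\RR,\ s>0.
\end{equation}
In each iteration the learner receives a ranking of $\lambda\ge2$ points, in one of two ways.
\begin{itemize}
\item \emph{Noisy evaluations.} The points are sorted by $f(x_i)+\xi_i$, where the $\xi_i$ are fresh independent draws from an unknown atomless law. We then set $\varphi(t)=2\Prob\{\xi_1-\xi_2<t\}-1$, which is a link by Lemma \ref{lem:link} below.
\item \emph{Duels.} Here $\lambda=2$, and $x_1$ is ranked first with probability $(1+\varphi(f(x_2)-f(x_1)))/2$ for an unknown link $\varphi$.
\end{itemize}
Points outside $\XX$ are never submitted. The learner places them behind the feasible points, in increasing order of their distance to $\XX$. The \emph{regret} of a point is
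\[
\ell(x)=\varphi(\Delta(x))\ \text{ for } x\in\XX,\qquad \ell(x)=1\ \text{ for } x\notin\XX,
\]
and $\Reg_n$ is the sum of $\ell$ over the $n$ points sampled. On $\XX$, the regret is the margin by which $x^\ast$ would win a noisy comparison, which is twice the regret used in \cite{yue2009}. We convert it to function values in section \ref{sec:regret}.

The point of rank $i$ receives weight $w_i$. We assume that for some $\eta\in(0,1]$,
\begin{equation}\label{eq:weights}
|w_i|\le 1/\lambda\quad(i\le\lambda),\qquad \eta\le\lambda(\lambda-1)(w_i-w_{i+1})\le1\quad(i<\lambda).
\end{equation}
Every strictly decreasing sequence satisfies (\ref{eq:weights}) after rescaling. Selecting the better of two points gives $\eta=1$, as do linear weights such as centered ranks. Weights proportional to $\log(\lambda/i)$ allow $\eta=1/\lambda$.

\subsection{Basic properties}

Condition (\ref{eq:link}) places no restriction on additive noise. The first claim below is a relative of the ``123 theorem'' of Alon and Yuster \cite{alon1995}.

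\begin{lem}\label{lem:link}
Every atomless noise law induces a link. Every continuous, odd, non-decreasing $\varphi:\RR\to[-1,1]$ that is concave on $[0,\infty)$ is a link. Every link satisfies
\begin{equation}\label{eq:growth}
\varphi(t)\le 8(t/s)\,\varphi(s)\qquad\text{for } 0<s\le t.
\end{equation}
\end{lem}
\begin{proof}
The difference $\xi_1-\xi_2$ is symmetric and atomless, so only (\ref{eq:link}) needs checking, and $\varphi(s)=\Prob\{|\xi_1-\xi_2|\le s\}$ for $s>0$. For integers $j$, let $a_j=\Prob\{\xi_1\in[js,(j+1)s)\}$ and $b_j=\Prob\{\xi_1-t\in[js,(j+1)s)\}$. Both $\sum_j a_j^2$ and $\sum_j b_j^2$ are at most $\varphi(s)$. By Cauchy--Schwarz,
\[
\varphi(t+s)-\varphi(t)=2\Prob\{t<\xi_1-\xi_2\le t+s\}\le2\sum_j a_j(b_j+b_{j+1})\le4\varphi(s).
\]
In the concave case, an increment over an interval of length at most $s$ on one side of zero is at most $\varphi(s)$, so any increment of length $s$ is at most $2\varphi(s)$. For (\ref{eq:growth}), add up $\lceil t/s\rceil\le2t/s$ instances of (\ref{eq:link}).
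\end{proof}

Next fix $m\in\RR^d$ and an invertible matrix $A$, and let $X=m+AZ$. Define the \emph{level} of a point by $S(x)=\Delta(x)$ on $\XX$ and $S(x)=V+\dist(x,\XX)$ elsewhere. For $s\ge0$ put
\[
K_s=\{z: S(m+Az)\le s\},\qquad F(s)=\gamma(K_s).
\]
Each $K_s$ is compact and convex. The function $F$ is continuous on $(0,\infty)$, because $\{S=s\}$ lies in the boundary of the convex set $\{S<s\}$. Since marginals of log-concave functions are log-concave \cite{prekopa1973}, $F$ is log-concave on each of $(0,V]$ and $[V,\infty)$. We write $F'$ for its right derivative. The probability that $X$ is ranked ahead of a given point of level $s$ is
\begin{equation}\label{eq:H}
H(s)=\begin{cases}\frac12\E\big[\one_{\{S(X)\le V\}}\big(1+\varphi(s-S(X))\big)\big], & 0\le s\le V,\\ F(s), & s>V.\end{cases}
\end{equation}
Let $Z_1,\dots,Z_\lambda$ be independent copies of $Z$, and let $Z_{i:\lambda}$ be the one whose point $m+AZ_{i:\lambda}$ has rank $i$.

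\begin{lem}\label{lem:mixture}
There is a measure $\mu$ on $[0,\infty)$, of total mass at most one, with
\begin{equation}\label{eq:sandwich}
\eta\,(H(t)-H(s))\le\mu([s,t))\le H(t)-H(s)\qquad(0\le s<t),
\end{equation}
such that for every integrable $q$ with $\E q(Z)=0$,
\begin{equation}\label{eq:mixture}
\E\sum_{i=1}^\lambda w_i\,q(Z_{i:\lambda})=\int\E[\one_{K_s}(Z)\,q(Z)]\,\mu(\dif s).
\end{equation}
Moreover, $\mu([0,s))\le2\varphi(s)$ for $s\le V$, and $\int(1-F)\,\dif\mu\ge(\eta/2)\E\ell(X)$.
\end{lem}
\begin{proof}
Define the spectrum $\sigma(p)=\lambda\sum_{k=0}^{\lambda-1}w_{k+1}\binom{\lambda-1}{k}p^k(1-p)^{\lambda-1-k}$. Its negated derivative is an average of the numbers $\lambda(\lambda-1)(w_i-w_{i+1})$, so $\eta\le-\sigma'\le1$ on $[0,1]$.

Let $v(s)$ be $\lambda$ times the expected weight of a point of level $s$, ranked among $\lambda-1$ independent copies of $X$. Under noisy evaluations, condition on the noise $\xi$ of this point. Each other point is then independently ahead of it with some probability $p_s(\xi)$, which is non-decreasing in $s$. Hence $v(s)=\E\sigma(p_s(\xi))$ and $H(s)=\E p_s(\xi)$. Under duels, $v(s)=\sigma(H(s))$. In both cases $v(s)-v(t)$ lies between the two bounds in (\ref{eq:sandwich}). Like $H$, the function $v$ is left-continuous, so $\mu([s,t))=v(s)-v(t)$ defines a measure.

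By exchangeability, the left side of (\ref{eq:mixture}) is $\E[v(S(X))q(Z)]$. Since $v(S(X))$ is a constant plus $\int\one_{K_s}(Z)\,\mu(\dif s)$, we obtain (\ref{eq:mixture}). The bound on $\mu([0,s))$ follows from (\ref{eq:link}) and (\ref{eq:H}). Finally, $\E H(S(X))=1/2$ by symmetry and $H(0)=(1-\E\ell(X))/2$, so
\[
\int(1-F)\,\dif\mu=\E\mu([0,S(X)))\ge\eta\,\big(\E H(S(X))-H(0)\big)=\frac\eta2\E\ell(X).\qedhere
\]
\end{proof}

The polynomial $\sigma$ is standard in the analysis of evolution strategies \cite{akimoto2022ode}. Holland and Haress \cite{holland2021} use a Lipschitz spectrum to pass from rank weights to distribution functions, and (\ref{eq:sandwich}) is a two-sided form of that device.

By Lemma \ref{lem:mixture}, we can study one convex set at a time. Write $Q(z)=|z|^2-d$, and for $u\in\RR^d$ define
\[
\LL_u\psi(z)=\big(u\cdot z-Q(z)\big)\psi(z)+(z-u)\cdot\nabla\psi(z).
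\]
From here on we omit the argument $Z$ inside expectations.

\begin{lem}\label{lem:convex}
Let $K$ be compact and convex, with $p=\gamma(K)>0$.
\begin{enumerate}
\item[(a)] For locally Lipschitz $\psi$, we have $\E[\one_K\LL_u\psi]=\frac{\dif}{\dif t}\big|_{t=0}\int_{u+e^t(K-u)}\psi\,\dif\gamma$. This is non-negative if $u\in K$ and $\psi\ge0$.
\item[(b)] We have $\E[\one_KQ]\le1$. If $p\ge3/4$, then $\E[\one_KQ]\le-(1-p)/2$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), substitute $z\mapsto u+e^t(z-u)$ and differentiate under the integral over $K$, using dominated convergence. If $u\in K$, the dilated sets increase with $t$.

For (b), the Brascamp--Lieb inequality \cite{brascamp1976} says that a standard Gaussian conditioned on a convex set has covariance at most the identity. Therefore $\E[\one_KQ]\le|\E[\one_KZ]|^2/p\le1$, where the last step is Cauchy--Schwarz.

For the second claim we use a comparison with half-spaces that goes back to Landau and Shepp \cite{landau1970}. Let $\Phi$ be the standard normal distribution function and $\rho=\Phi^{-1}(p)\ge0.67$. Every half-space containing $K$ has measure at least $p$, so $B(0,\rho)\subset K$. Thus $(1+t)K\supset K+B(0,t\rho)$ for $t>0$, and Gaussian isoperimetry \cite{borell1975} gives $\gamma((1+t)K)\ge\Phi(\rho+t\rho)$. By (a) with $u=0$ and $\psi=1$,
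\[
-\E[\one_KQ]\ge\rho\,\Phi'(\rho)\ge\rho\sqrt{2/\pi}\,(1-p)\ge(1-p)/2.\qedhere
\]
\end{proof}

\section{Regret guarantees on convex bodies}\label{sec:regret}

In this section we specify the updates and state the main result.

\paragraph{Learning algorithm}
Algorithm \ref{alg:es} maintains a Gaussian distribution with mean $m_t$ and covariance $\Sigma_t$. The function $\omega$, applied to a symmetric matrix through its eigenvalues, is either $\omega(x)=1+x$ or $\omega(x)=e^x$. The first choice is the pure rank-$\mu$ update of CMA-ES, without evolution paths or a separate step size. The second is xNES with a common learning rate for scale and shape.

\begin{algorithm}[t]
\caption{Rank-based adaptation of a Gaussian search distribution.}\label{alg:es}
\begin{algorithmic}
\State \textbf{inputs:} $m_0$, $\Sigma_0=R^2I$, weights $(w_i)$, learning rates $\alpha,\beta$, number of iterations $T$.
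\For{$t=0,\dots,T-1$}
\State Take $A_t$ with $A_tA_t^\top=\Sigma_t$. Draw $Z_1,\dots,Z_\lambda\sim\gamma$ and rank the points $m_t+A_tZ_i$.
\State Set $g_t=\sum_iw_iZ_{i:\lambda}$ and $M_t=\sum_iw_i(Z_{i:\lambda}Z_{i:\lambda}^\top-I)$.
\State Set $m_{t+1}=m_t+\alpha A_tg_t$ and $\Sigma_{t+1}=A_t\,\omega(\beta M_t)\,A_t^\top$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Technical conditions}
Let $2\le\lambda\le2d$, let $n=\lambda T$, and fix $\delta\in(0,1)$. Let $\varepsilon\in(0,V]$ satisfy $\varphi(\varepsilon)\le1/n$, and let $\Lambda$ be any number with
\[
\Lambda\ge2+\log\frac{d\,n\,R\,V}{\delta\,r_0\,\varepsilon}.
\]
Such an $\varepsilon$ always exists. For noise with density at most $p_{\max}$, one can take $\varepsilon=\min\{V,1/(2np_{\max})\}$. The learner needs no information about $f$ or $\varphi$ other than $\Lambda$. If the additive update ever fails to be positive definite, we stop the run and charge regret one for each remaining sample.

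\begin{thm}[Regret under noisy rankings]\label{thm:regret}
There are absolute constants $c_0>0$ and $C_0\ge1$ such that the following holds in both feedback models. Run Algorithm \ref{alg:es} with
\[
\alpha=\lambda\sqrt{d/n},\qquad\beta=2\kappa\alpha,\qquad\text{where }\ \kappa=\frac{c_0\,\eta}{d\Lambda^3}.
\]
Then with probability at least $1-\delta$,
\[
\Reg_n\le\mathcal{B}_n:=C_0\,\eta^{-3}\Lambda^5\,d^{3/2}\sqrt n.
\]
\end{thm}

The proof is in the appendix. It follows a weighted sum of $\log\det\Sigma_t$ and the squared Mahalanobis distance from $m_t$ to a near-minimizer. The expected decrease of this sum is mainly the rate at which sublevel sets gain mass when dilated about the near-minimizer. This rate pays for the regret of typical samples, whatever the noise law. It can miss a small fraction of very poor samples, which would be too costly for a square-root bound. We therefore give the determinant slightly more weight, and Lemma \ref{lem:convex}(b) then pays for those samples.

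\paragraph{Regret in function values}
By (\ref{eq:growth}), if $\varphi(V)>0$, the gaps of the feasible samples sum to at most $8V\Reg_n/\varphi(V)$. For a more familiar form, let $\nu$ satisfy $\varphi(\nu)\ge1/2$. Under noisy evaluations, $\nu$ can be a median of $|\xi_1-\xi_2|$, which is finite for every law. Then (\ref{eq:growth}) gives
\begin{equation}\label{eq:median}
\varphi(s)\ge\tfrac1{16}\min\{1,s/\nu\}\qquad(s\ge0),
\end{equation}
so with probability at least $1-\delta$, the gaps of all evaluated points sum to at most $16\max\{V,\nu\}\,\mathcal{B}_n$.

\paragraph{Comparison with the bandit literature}
For linear objectives on the unit ball with standard Gaussian noise and $n\ge d^2$, every algorithm has worst-case expected regret $\Omega(d\sqrt n)$, even if it sees the values \cite[Thm.~24.2]{lattimore2020}. The dependence on $n$ in Theorem \ref{thm:regret} is thus optimal up to logarithms. For constant $\eta$, the dependence on $d$ is within $\sqrt d$ of optimal, and it equals that obtained from sub-Gaussian values in \cite{lattimore2023}. A learner with access to values could handle heavy tails by taking medians of repeated evaluations. Theorem \ref{thm:regret} shows that neither the values nor the repetitions are needed.

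For duels we may take $\eta=1$. Lemma \ref{lem:link} covers the sigmoidal links considered in \cite{yue2009}, including the logistic and probit links. If the protocol demands a feasible pair in every round, the learner plays an arbitrary one whenever a sample is infeasible and ignores the outcome. This at most doubles the regret. We obtain $\widetilde O(d^{3/2}\sqrt n)$ regret for general convex costs with an unknown link, where the best previous rate that we know of is $n^{3/4}$.

\begin{rmk}[Atoms and changing noise]
If the noise may have atoms, add to each value an independent uniform variable on $[0,a]$ before ranking. The resulting density is at most $1/a$, the scale $\nu$ grows by at most $a$, and $1/a$ enters $\Lambda$ only through its logarithm. Also, the proof uses the link within one iteration at a time. The noise law may therefore be chosen anew in each iteration as a function of the past, provided that each link has $\varphi_t(\varepsilon)\le1/n$ and regret is measured with the current link.
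\end{rmk}

\section{High-probability guarantees for a single output}\label{sec:output}

Theorem \ref{thm:regret} implies that most samples are good. To return one point, we use the standard method of boosting confidence by validating a few candidates, here by comparisons alone.

After running Algorithm \ref{alg:es}, draw $k=\lceil\log(1/\delta)\rceil$ of the $n$ samples independently and uniformly, and discard the infeasible ones. Compare each pair $x_j,x_{j'}$ of remaining candidates $\lfloor n/k^2\rfloor$ times. Let $\widehat\varphi_{jj'}$ be the fraction of these comparisons that $x_j$ loses minus the fraction that it wins, with $\widehat\varphi_{jj}=0$. Return a candidate $\widehat x$ that minimizes $\max_{j'}\widehat\varphi_{jj'}$, or any feasible point if no candidate remains. This takes at most $n$ further evaluations.

\begin{thm}\label{thm:output}
In the setting of Theorem \ref{thm:regret}, suppose that $\varphi(\nu)\ge1/2$ and $n>64\mathcal{B}_n$. Then with probability at least $1-3\delta$,
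\[
f(\widehat x)-f(x^\ast)\le96\,\nu\,\frac{\mathcal{B}_n}{n}=96\,C_0\,\eta^{-3}\Lambda^5\,\frac{\nu\,d^{3/2}}{\sqrt n}.
\]
\end{thm}

For constant $\eta$, error $\epsilon_0$ is therefore reached with $\widetilde O(d^3(1+\nu^2/\epsilon_0^2))$ evaluations. The range of $f$ and the shape of $\XX$ appear only inside logarithms, and the tails of the noise do not appear at all.

\section{Concluding remarks}

We have shown that rank-based Gaussian adaptation with a fixed population has square-root regret on convex objectives, under additive noise without moments and under pairwise comparisons with an unknown link.

The guarantee has limits. Our learning rates depend on the horizon and are smaller than the customary defaults. The weights must be strictly decreasing, which excludes schemes that give the same weight to the worse half of the population, and we do not analyze evolution paths. The noise law must be common to the points of an iteration, since otherwise the ranks need not reflect the order of $f$. We also leave open whether another comparison-based method can improve on the factor $d^{3/2}$.

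\appendix
\section{Detailed proofs}

\subsection{Proofs from section \ref{sec:regret}}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Steps 1--4 bound the expected change of a potential in one iteration, and Steps 5--7 sum these changes along the run. The symbol $C$ denotes absolute constants that do not depend on $c_0$. We take $c_0\le1/4$ sufficiently small and choose $C_0$ last.

Since $\Reg_n\le n$, the claim is trivial for large $C_0$ if $n<4d^3$ or $n<1/\kappa$. We may therefore assume that
\[
\alpha\le1,\qquad 1/n\le\kappa\le1/(4d).
\]

\paragraph{Step 1: reference points}
Set $r=\varepsilon r_0/(4V)$ and $y_0=x^\ast+\frac{\varepsilon}{2V}(x_0-x^\ast)$. By convexity, $B(y_0,2r)\subset\XX$, and $\Delta\le\varepsilon/2$ on this ball. Let $\mathcal Y$ consist of the $2d$ points $y_0\pm re_j$, where $e_j$ is the $j$th coordinate vector. Every $y\in\mathcal Y$ satisfies
\[
\Delta(y)\le\varepsilon/2,\qquad B(y,r)\subset\XX.
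\]
Note also that $r\le R$ and $\log(R/r)\le\Lambda$.

In Steps 2--4 we fix a state $(m,A)$ and a point $y\in\mathcal Y$. We write $u=A^{-1}(y-m)$ and $\LL=\LL_u$, and we assume that
\begin{equation}\label{eq:near}
|u|\le D:=\frac1{8\kappa\sqrt\Lambda}.
\end{equation}
For $s\ge\varepsilon/2$ we have $u\in K_s$. By Lemma \ref{lem:convex}(a), the \emph{dilation rate} $J(s)=\E[\one_{K_s}\LL1]$ then satisfies
\begin{equation}\label{eq:Jupper}
0\le J(s)\le\|\LL1\|_2=\sqrt{|u|^2+2d}\le1/\kappa.
\end{equation}

\paragraph{Step 2: a lower bound on the dilation rate}
Let $s_1,s_2,s_3$ be the smallest levels at which $F$ is at least $1/2$, $3/4$ and $7/8$, respectively. We claim that for an absolute constant $c_1\in(0,1]$, independent of $c_0$,
\begin{equation}\label{eq:key}
\int_{[\varepsilon,\infty)}J\,\dif\mu\ \ge\ \frac{c_1\eta}{\Lambda}\,\mu([\varepsilon,s_2)).
\end{equation}

To prove this, we first relate $J$ to $F'$. Contract the set $\{S\le s\}$ about $y$ by a factor $1-h$, for small $h>0$. If $\varepsilon/2<s<V$, convexity of $f$ puts the image inside $\{S\le s-h(s-\varepsilon/2)\}$. If $s>V$, the image is $hy+(1-h)\XX+B(0,(1-h)(s-V))$. Since $hB(y,r)+(1-h)\XX\subset\XX$, this lies inside $\{S\le s-h(r+s-V)\}$. By log-concavity, the left derivative of $F$ is at least $F'$. Letting $h\to0$ in Lemma \ref{lem:convex}(a) gives
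\begin{equation}\label{eq:Jlower}
J(s)\ge(s-\varepsilon/2)F'(s)\ \text{ on }(\varepsilon/2,V),\qquad J(s)\ge(r+s-V)F'(s)\ \text{ on }(V,\infty).
\end{equation}

\emph{Case 1: $F(V)\ge7/8$.} Here $s_3\le V$. We may assume $s_2>\varepsilon$, since otherwise (\ref{eq:key}) is trivial. Then $F(s_2)=3/4$ and $F(s_3)=7/8$.

For $s_1<s'<s<V$, log-concavity gives $F'(s')\ge F'(s)F(s')/F(s)\ge F'(s)/2$. By (\ref{eq:H}), the measure $\dif H$ on $(0,V)$ is half the convolution of $\dif\varphi$ with the law of $S(X)$ restricted to $[0,V]$. Hence, by (\ref{eq:sandwich}), on $(s_2,s_3)$ the measure $\mu$ dominates the measure with density
\[
\frac\eta2\int_{(0,\,s-s_1)}F'(s-t)\,\dif\varphi(t)\ \ge\ \frac\eta4F'(s)\,\varphi(s-s_1).
\]
On the same interval, $J(s)\ge sF'(s)/2$ by (\ref{eq:Jlower}), and $s\,\varphi(s-s_1)\ge(s-s_1)\varphi(s_2)/8$ by (\ref{eq:growth}). Using Cauchy--Schwarz and $\int_{s_2}^{s_3}F'=1/8$, we get
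\[
\int_{[\varepsilon,\infty)}J\,\dif\mu\ge\frac{\eta\,\varphi(s_2)}{64}\int_{s_2}^{s_3}(s-s_1)F'(s)^2\,\dif s\ge\frac{\eta\,\varphi(s_2)}{64^2}\left(\log\frac{s_3-s_1}{s_2-s_1}\right)^{-1}.
\]
If $s_1<3\varepsilon/4$, then $s_2-s_1\ge\varepsilon/4$. Otherwise $F(s_1)=1/2$, and (\ref{eq:Jupper}) and (\ref{eq:Jlower}) give $F'\le4/(\kappa\varepsilon)$ on $(s_1,s_2)$, so that $s_2-s_1\ge\kappa\varepsilon/16$. In either event the logarithm is at most $\log(16nV/\varepsilon)\le2\Lambda$. Since $\mu([\varepsilon,s_2))\le2\varphi(s_2)$ by Lemma \ref{lem:mixture}, we obtain (\ref{eq:key}).

\emph{Case 2: $F(V)<7/8$.} Let $N=|X-m_0|$. A real Gaussian variable with second moment one has density at most one on $[-1/5,1/5]$. Indeed, either its variance is at least $1/2$, or its mean is at distance at least $1/2$ from this interval. Applying this to the coordinate of $X-m_0$ with the largest second moment, and using Markov's inequality for the upper tail, we find
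\[
\Prob\left\{\frac{\|N\|_2}{64\sqrt d}\le N\le6\|N\|_2\right\}\ge1-\frac1{32}-\frac1{36}\ge\frac{15}{16}.
\]
Since $\max\{0,N-R\}\le\dist(X,\XX)\le N+R$, we also have
\[
\frac r{2R}(R+N)\le r+\dist(X,\XX)\le2(R+N).
\]
So with probability at least $15/16$, the variable $r+\dist(X,\XX)$ lies in a fixed interval $[a,b]$ with $\log(b/a)\le\log(1536\sqrt d\,R/r)\le C\Lambda$. The set $G=\{s>V: r+s-V\in[a,b]\}$ therefore has $\int_GF'\ge1/16$. On $(V,\infty)$ we have $\mu(\dif s)\ge\eta F'(s)\,\dif s$ by (\ref{eq:sandwich}). By (\ref{eq:Jlower}) and Cauchy--Schwarz,
\[
\int_{[\varepsilon,\infty)}J\,\dif\mu\ge\eta\int_G(r+s-V)F'(s)^2\,\dif s\ge\frac{\eta}{256\log(b/a)}.
\]
As $\mu$ has mass at most one, (\ref{eq:key}) holds in this case too.

\paragraph{Step 3: the contribution of one sublevel set}
Set $\theta=c_1\eta/(4\Lambda)$, and define the mean-zero polynomial
\[
q_u(z)=u\cdot z+\kappa\big((u\cdot z)^2-|u|^2\big)-(1+\theta)Q(z).
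\]
For $p\ge2$, Gaussian moment bounds give $\|u\cdot Z\|_p\le\sqrt p\,|u|$ and $\|Q\|_p\le Cp\sqrt d$. Together with (\ref{eq:near}) and the definition of $\kappa$, these imply
\begin{equation}\label{eq:qnorm}
\|q_u\|_{3\Lambda}\le C\big(\sqrt\Lambda D+\kappa\Lambda D^2+\Lambda\sqrt d\big)\le C/\kappa.
\end{equation}
We claim that for every $s\ge\varepsilon$,
\begin{equation}\label{eq:oneset}
\E[\one_{K_s}q_u]\ge\frac12J(s)+\frac\theta4(1-F(s))-2\theta\,\one_{\{s<s_2\}}-\frac C{\kappa n}.
\end{equation}

Let $\chi(z)=u\cdot z+Q(z)+1$ and $P=Q^2-Q-2d$. Since $(z-u)\cdot\nabla\chi=2|z|^2-u\cdot z-|u|^2$, a direct expansion gives
\[
\LL\chi=(u\cdot z)^2-|u|^2-P.
\]
With $\psi=\frac12+\kappa\chi$, we thus have the decomposition
\begin{equation}\label{eq:decomp}
q_u=\tfrac12\LL1+\LL\psi+\kappa P-\theta Q.
\end{equation}
We integrate each term over $K_s$. The first gives $J(s)/2$.

For the second, Lemma \ref{lem:convex}(a) applied to $\max\{\psi,0\}$ shows that the part of $K_s$ where $\psi>0$ contributes a non-negative amount. Since $Q\ge-d\ge-1/(4\kappa)$, the event $\psi\le0$ forces $u\cdot Z\le-1/(4\kappa)$. By (\ref{eq:near}), this has probability at most $e^{-2\Lambda}$. Also $\|\LL\psi\|_2\le C(1/\kappa+\kappa D^2+\kappa d)\le C/\kappa$. By Cauchy--Schwarz,
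\[
\E[\one_{K_s}\LL\psi]\ge-Ce^{-\Lambda}/\kappa\ge-C/(\kappa n).
\]

For the third, we have $\E P=0$ and $\|P\|_\Lambda\le Cd\Lambda^2$. Apply H\"older's inequality on the complement of $K_s$, and use $x^{1-1/\Lambda}\le e(x+e^{-\Lambda})$ for $x\in[0,1]$. This gives
\[
\kappa\,|\E[\one_{K_s}P]|\le C\kappa d\Lambda^2\big(1-F(s)+e^{-\Lambda}\big)\le\frac\theta4\Big(1-F(s)+\frac1n\Big),
\]
where the last inequality holds once $c_0$ is small relative to $c_1$.

For the fourth, Lemma \ref{lem:convex}(b) gives $-\theta\E[\one_{K_s}Q]\ge\frac\theta2(1-F(s))-2\theta\,\one_{\{s<s_2\}}$. Adding the four bounds proves (\ref{eq:oneset}).

\paragraph{Step 4: expected progress in one iteration}
Integrate (\ref{eq:oneset}) against $\mu$ over $[\varepsilon,\infty)$. By (\ref{eq:key}) and the choice of $\theta$, the first and third terms have a non-negative sum. The omitted levels have mass $\mu([0,\varepsilon))\le2\varphi(\varepsilon)\le2/n$. They therefore change (\ref{eq:mixture}) by at most $C/(\kappa n)$, in view of (\ref{eq:qnorm}), and they change $\int(1-F)\,\dif\mu$ by at most $2/n$. Lemma \ref{lem:mixture} now yields
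\begin{equation}\label{eq:drift}
\E\sum_iw_i\,q_u(Z_{i:\lambda})\ge\frac{\theta\eta}8\E\ell(X)-\frac C{\kappa n}.
\end{equation}

\paragraph{Step 5: a good event}
For $y\in\mathcal Y$ write $u_t=u_t(y)=A_t^{-1}(y-m_t)$. Let $D_t=\max_{y\in\mathcal Y}|u_t(y)|$, with $D_t=\infty$ if $\Sigma_t$ is not positive definite. Let $\tau$ be the first $t$ with $D_t>D$, or $T$ if that is earlier. Note that $D_0\le1\le D$. For $t<\tau$, let $\bar\ell_t$ be the expected regret of one sample in iteration $t$, given the past. Let $Y_t(y)=\sum_iw_i\,q_{u_t}(Z_{i:\lambda})$, computed from the samples of iteration $t$, and let $\bar Y_t(y)$ be its expectation given the past.

We claim that with probability at least $1-\delta$, the following hold for all $y\in\mathcal Y$.
\begin{enumerate}
\item[(i)] In every iteration $t<\tau$, the matrix $\mathbf Z=[Z_1,\dots,Z_\lambda]$ has $\|\mathbf Z\|^2\le Cd\Lambda$, and $(u_t\cdot Z_i)^2\le6\Lambda|u_t|^2$ for all $i$.
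\item[(ii)] $\beta\sum_{t<\tau}(\bar Y_t(y)-Y_t(y))\le Cd\sqrt\Lambda$.
\item[(iii)] The regret of the iterations before $\tau$ is at most $2\lambda\sum_{t<\tau}\bar\ell_t+3\Lambda$.
\end{enumerate}

For (i), use $\lambda\le2d$, the bound $\Prob\{\|\mathbf Z\|>\sqrt d+\sqrt\lambda+x\}\le e^{-x^2/2}$ from \cite{davidson2001}, and the scalar Gaussian tail bound. The failure probability is at most $(n+4dn)e^{-3\Lambda}$.

For (ii), recall that martingale differences $U_t$ satisfy $\|\sum_tU_t\|_p^2\le(p-1)\sum_t\|U_t\|_p^2$ for $p\ge2$ \cite{rio2009}. Take $p=3\Lambda$ and $U_t=\beta\one_{\{t<\tau\}}(\bar Y_t-Y_t)$. Since $|Y_t|\le\lambda^{-1}\sum_i|q_{u_t}(Z_i)|$, inequality (\ref{eq:qnorm}) gives $\|U_t\|_p\le C\beta/\kappa=2C\alpha$. As $\alpha^2T=d\lambda\le2d^2$, the sum has $L^p$ norm at most $Cd\sqrt\Lambda$. By Markov's inequality and a union bound over $\mathcal Y$, (ii) fails with probability at most $2de^{-3\Lambda}$.

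For (iii), a variable $U\in[0,1]$ has $\E e^U\le e^{2\E U}$, and the samples of an iteration are conditionally independent. The exponential of the regret minus $2\lambda\sum_{t<\tau}\bar\ell_t$ thus has expectation at most one, so (iii) fails with probability at most $e^{-3\Lambda}$. The three failure probabilities sum to at most $8dne^{-3\Lambda}\le\delta$. From now on we assume (i)--(iii).

\paragraph{Step 6: change in the potential}
For $y\in\mathcal Y$, define
\[
\Psi_t(y)=\kappa|u_t(y)|^2+(1+\theta)\log\det\Sigma_t.
\]
Fix $t<\tau$, and drop the index $t$ from $u_t,g_t,M_t$. From (i), $|w_i|\le1/\lambda$ and $\lambda\le2d$, we get
\[
|g|^2\le\frac{Cd\Lambda}\lambda,\qquad |Mu|^2\le2\|\mathbf Z\|^2\sum_iw_i^2(u\cdot Z_{i:\lambda})^2+2|u|^2\le\frac{Cd\Lambda^2D^2}\lambda,\qquad\|M\|\le Cd\Lambda.
\]
Since $\beta\le2\kappa$, we have $\beta\|M\|\le1/2$ for small $c_0$. In particular, $\Sigma_{t+1}$ is positive definite. For $|x|\le1/2$, both choices of $\omega$ satisfy $\log\omega(x)\le x$ and $1/\omega(x)\le1-x+2x^2$. Hence $\log\det\Sigma_{t+1}\le\log\det\Sigma_t+\beta\tr M$, and
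\begin{align*}
|u_{t+1}|^2&=(u-\alpha g)^\top\omega(\beta M)^{-1}(u-\alpha g)\\
&\le|u|^2-2\alpha\,u\cdot g-\beta\,u^\top Mu+5\big(\alpha^2|g|^2+\beta^2|Mu|^2\big).
\end{align*}
Now $2\kappa\alpha=\beta$, and $Y_t(y)=u\cdot g+\kappa\,u^\top Mu-(1+\theta)\tr M$. Using also $\beta^2\Lambda D^2=\alpha^2/16$, we conclude that
\begin{equation}\label{eq:step}
\Psi_{t+1}(y)-\Psi_t(y)\le-\beta Y_t(y)+C\kappa\alpha^2d\Lambda/\lambda.
\end{equation}

Sum (\ref{eq:step}) over $t<\tau$, and apply (ii) and (\ref{eq:drift}). Because $\alpha^2T/\lambda=d$, the remainders in (\ref{eq:step}) total at most $C\kappa d^2\Lambda\le Cd$. The remainders from (\ref{eq:drift}) total at most $C\beta T/(\kappa n)\le C$. Thus, for every $y\in\mathcal Y$,
\begin{equation}\label{eq:summed}
\Psi_\tau(y)+\frac{\beta\theta\eta}8\sum_{t<\tau}\bar\ell_t\le\Psi_0(y)+Cd\Lambda.
\end{equation}

\paragraph{Step 7: bounding the regret}
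The points $y_0\pm re_j$ both belong to $\mathcal Y$, so $r|A_\tau^{-1}e_j|\le D_\tau$ for every $j$. Hadamard's inequality gives $\det\Sigma_\tau\ge(r/D_\tau)^{2d}$. Since $\det\Sigma_0=R^{2d}$ and $\theta\le1$,
\begin{align*}
(1+\theta)\log\frac{\det\Sigma_0}{\det\Sigma_\tau}&\le4d\log\frac Rr+2d\max\{0,\log D_\tau^2\}\\
&\le4d\Lambda+\frac\kappa2D_\tau^2+2d\log\frac{4d}\kappa\ \le\ \frac\kappa2D_\tau^2+6d\Lambda.
\end{align*}
The second inequality uses $\log x\le x/a+\log a$ with $a=4d/\kappa$. Applying (\ref{eq:summed}) to the point $y$ that attains $D_\tau$, we obtain
\begin{equation}\label{eq:final}
\frac\kappa2D_\tau^2+\frac{\beta\theta\eta}8\sum_{t<\tau}\bar\ell_t\le Cd\Lambda.
\end{equation}
For small $c_0$, the quantity $\kappa D^2/2=d\Lambda^2/(128c_0\eta)$ exceeds the right side of (\ref{eq:final}). Hence $D_\tau<D$, which means that $\tau=T$. By (iii) and (\ref{eq:final}),
\[
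\Reg_n\le\frac{C\lambda d\Lambda}{\alpha\kappa\theta\eta}+3\Lambda
=Cd\Lambda\cdot\sqrt{\frac nd}\cdot\frac{d\Lambda^3}{c_0\eta}\cdot\frac{4\Lambda}{c_1\eta^2}+3\Lambda.
\]
This is at most $\mathcal B_n$ for a sufficiently large absolute constant $C_0$.
\end{proof}

\subsection{Proofs from section \ref{sec:output}}

\begin{proof}[Proof of Theorem \ref{thm:output}]
Write $\zeta=\mathcal B_n/n<1/64$. With probability at least $1-\delta$ we have $\Reg_n\le n\zeta$, and then at least three quarters of the samples have $\ell\le4\zeta<1/16$. These samples are feasible, and by (\ref{eq:median}) their gaps are at most $64\nu\zeta$. The probability that none of them is among the $k$ candidates is at most $4^{-k}\le\delta$.

Given the candidates, $\widehat\varphi_{jj'}$ is an average of independent signs with mean $\varphi(f(x_j)-f(x_{j'}))$. Since $k\le\Lambda$ and $n\ge\Lambda^{10}$, each average has at least $n/(2\Lambda^2)$ terms. Also $\zeta\ge\Lambda^5/\sqrt n$. By Hoeffding's inequality, all of the averages are within $\zeta$ of their means, except with probability at most $\Lambda^2e^{-\Lambda^8/4}\le\delta$.

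Assume that all three events hold, and let $x_b$ be a candidate with the smallest gap. Then $\Delta(x_b)\le64\nu\zeta$ and $\max_{j'}\widehat\varphi_{bj'}\le\zeta$. By the selection rule, the empirical margin by which $\widehat x$ loses to $x_b$ is also at most $\zeta$. Therefore $\varphi(f(\widehat x)-f(x_b))\le2\zeta<1/16$, and (\ref{eq:median}) gives $f(\widehat x)-f(x_b)\le32\nu\zeta$. Adding the two bounds gives $\Delta(\widehat x)\le96\nu\zeta$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{agarwal2013} A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade and A.~Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 2013.
\bibitem{ailon2014} N.~Ailon, Z.~Karnin and T.~Joachims. Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014.
\bibitem{akimoto2022} Y.~Akimoto, A.~Auger, T.~Glasmachers and D.~Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. \emph{SIAM J. Optim.}, 2022.
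\bibitem{akimoto2022ode} Y.~Akimoto, A.~Auger and N.~Hansen. An ODE method to prove the geometric convergence of adaptive stochastic algorithms. \emph{Stochastic Process. Appl.}, 2022.
\bibitem{alon1995} N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{arnold2006} D.~Arnold and H.-G.~Beyer. A general noise model and its effects on evolution strategy performance. \emph{IEEE Trans. Evol. Comput.}, 2006.
\bibitem{astete2015} S.~Astete-Morales, M.-L.~Cauwet and O.~Teytaud. Evolution strategies with additive noise: a convergence rate lower bound. \emph{FOGA}, 2015.
\bibitem{astete2013} S.~Astete-Morales, J.~Liu and O.~Teytaud. Log-log convergence for noisy optimization. \emph{Artificial Evolution}, 2013.
\bibitem{borell1975} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 1975.
\bibitem{brascamp1976} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 1976.
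\bibitem{davidson2001} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{fokkema2024} H.~Fokkema, D.~van der Hoeven, T.~Lattimore and J.~Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem{gissler2024} A.~Gissler. \emph{Linear convergence of evolution strategies with covariance matrix adaptation}. PhD thesis, Institut Polytechnique de Paris, 2024.
\bibitem{glasmachers2010} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra and J.~Schmidhuber. Exponential natural evolution strategies. \emph{GECCO}, 2010.
\bibitem{hansen2003} N.~Hansen, S.~M\"uller and P.~Koumoutsakos. Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES). \emph{Evol. Comput.}, 2003.
\bibitem{hansen2009} N.~Hansen, A.~Niederberger, L.~Guzzella and P.~Koumoutsakos. A method for handling uncertainty in evolutionary optimization with an application to feedback control of combustion. \emph{IEEE Trans. Evol. Comput.}, 2009.
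\bibitem{holland2021} M.~J.~Holland and E.~M.~Haress. Spectral risk-based learning using unbounded losses. arXiv:2105.04816, 2021.
\bibitem{jebalia2011} M.~Jebalia, A.~Auger and N.~Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. \emph{Algorithmica}, 2011.
\bibitem{kimura2026} R.~Kimura and Y.~Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces. arXiv:2606.17523, 2026.
\bibitem{kumagai2017} W.~Kumagai. Regret analysis for continuous dueling bandit. \emph{NeurIPS}, 2017.
\bibitem{landau1970} H.~Landau and L.~Shepp. On the supremum of a Gaussian process. \emph{Sankhy\=a Ser. A}, 1970.
\bibitem{lattimore2023} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
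\bibitem{ollivier2017} Y.~Ollivier, L.~Arnold, A.~Auger and N.~Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{JMLR}, 2017.
\bibitem{prekopa1973} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
\bibitem{rio2009} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 2009.
\bibitem{saha2021} A.~Saha, T.~Koren and Y.~Mansour. Dueling convex optimization. \emph{ICML}, 2021.
\bibitem{perspective2027} \emph{A stochastic optimization perspective on evolution strategies}. arXiv:2612.39859.
\bibitem{ye2025} H.~Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.
\bibitem{yue2009} Y.~Yue and T.~Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. \emph{ICML}, 2009.
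\end{thebibliography}

\end{document}
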